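# A Short Regret Analysis of Oja's Algorithm in Noisy Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Marinov, Mianjy and Arora for Oja's algorithm on corrupted data. The proof rests on one linear recursion and Markov's inequality, and it needs fewer assumptions. We also treat missing entries and partial observations.

## 1. Introduction

Principal component analysis (PCA) of a large dataset often has to be done in one pass, on samples that are damaged or incomplete. Oja's algorithm (Oja, 1982) suits this task because it stores a single vector and updates it in linear time. Its objective is not concave, so online convex optimization does not supply a regret bound.

Marinov et al. (2018), henceforth MMA, study two algorithms on such data. Their bounds for matrix gradient descent (MGD) follow the usual convex analysis. The difficulty lies in their bounds for Oja's algorithm. We take their Theorem 3.2 as the main theorem: the regret remains $O(\sqrt T\log d)$ when an i.i.d. stream suffers corruption of total size $\sqrt T$.

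MMA describe their proof as an adaptation of that of Allen-Zhu & Li (2017), which is the basis of our comparison. That analysis bounds the reward from below by the growth of a random matrix product. To show that the product grows, it follows Jain et al. (2016) and estimates the mean and variance of a squared norm. This calculation has degree four in the factors, and corruption has to be tracked through both moments.

Later work has clarified parts of the argument. Garber (2023) and Buzaglo et al. (2026, Lemmas 5 and 6) isolate the reduction from regret to growth, which we keep. Huang et al. (2020) control products of independent matrices by splitting each step into its mean and an orthogonal fluctuation. We borrow that idea, and theirs is the closest precedent for our growth estimate. Gu et al. (2026) use second moments and majorization to analyze the last iterate on i.i.d. data. Garber (2019) allows larger perturbations, given an eigengap and a warm start.

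Our first contribution is a shorter proof of the main theorem. After rescaling, the mean update is a contraction that fixes the top eigenvector. We follow the distance to this fixed point until it first exceeds $1/2$. Before that time the noise is effectively additive: sampling errors add in squares, and corruptions add by the triangle inequality. No moment of the product is computed, and the corruption terms are never averaged. As a result, the data need not be centered and the corruption may depend on the data.

Our second contribution is a common bound for missing entries and partial observations. It is not needed for the main theorem.

Section 2 fixes notation. Sections 3, 4 and 5 state the results for the three kinds of noise, and Section 6 discusses their scope. The proofs follow the references, and Appendix A.1 contains the entire proof of Theorem 3.2.

## 2. Notation and Preliminaries

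We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The data $x_1,\dots,x_T\in\mathbb R^d$ satisfy $\|x_t\|\le1$. The true gradient is $g_t=x_tx_t^\top$, and the algorithm observes a matrix $\hat g_t$ in its place. If it plays projections $\hat P^{(t)}$, its regret against a rank-$k$ projection $P$ is
$$R(T,P)=\sum_{t=1}^T\langle g_t,P-\hat P^{(t)}\rangle .$$

**Online Setting.** The data are arbitrary. MGD sets $P^{(1)}=0$ and $P^{(t+1)}=\Pi_F(P^{(t)}+\eta\hat g_t^\top)$, where $\Pi_F$ is the Frobenius projection onto the convex hull of the rank-$k$ projections. Its first play is arbitrary. Afterwards it plays a random rank-$k$ projection with mean $P^{(t)}$.

**Stochastic Setting.** The $x_t$ are i.i.d. and $k=1$. Let $C=\mathbb E g_t$, with top eigenvalue $\lambda\le1$ and a corresponding unit eigenvector $v$. Oja's algorithm draws $u\sim\mathcal N(0,I)$ independently of its input and plays $w_tw_t^\top$, where
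$$w_1=\frac u{\|u\|},\qquad w_{t+1}=\frac{(I+\eta\hat g_t)w_t}{\|(I+\eta\hat g_t)w_t\|}.$$
We put $B_t=(I+\eta\hat g_t)\cdots(I+\eta\hat g_1)$ and $B_0=I$. The regret against the best projection $P^*$ in hindsight is
$$R=R(T,P^*)=\lambda_{\max}\Big(\sum_t g_t\Big)-\sum_t w_t^\top g_tw_t .$$
Throughout, $\delta\in(0,1)$ is the failure probability.

## 3. Regret with Corrupted Gradients

**Online Setting.** Here $\hat g_t=g_t+E_t$. We include MMA's Theorem 3.1 for completeness. Its proof is the standard one (Zinkevich, 2003), and we claim no simplification of it.

**Theorem 3.1** (MGD under corruption). If $\|E_t\|_F\le1$ and $\sum_t\|E_t\|_2\le E$, then MGD with $\eta=\sqrt{k/T}$ satisfies $\mathbb E R(T,P)\le\frac52\sqrt{kT}+2kE$ for every rank-$k$ projection $P$.

**Stochastic Setting.** Now $\hat g_t=(x_t+y_t)(x_t+y_t)^\top$, where almost surely
$$\sum_{t=1}^T\big(\|y_t\|+\|y_t\|^2\big)\le\sqrt T. \tag{1}$$

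**Theorem 3.2** (Oja under corruption). Assume (1), and that each $x_t$ is independent of $(x_s,y_s)_{s<t}$. Let $\eta=\beta/\sqrt T$ with $0<\beta\le\sqrt\delta/12$. Then, with probability at least $1-\delta$,
$$R\le\frac{\sqrt T}{\beta}\log\frac{24\sqrt d}{\delta^{3/2}}.$$

Since $24=9\cdot\frac83$ and $\log9\le\frac92\log(1+\log2)$, this gives
$$R\le5\sqrt T\,\frac{\log(d+\log(2/\delta))}{\beta}+\sqrt T\,\frac{\log(8/(3\delta^2))}{\beta},$$
which is MMA's bound with $c=5$.

The independence assumption holds for every fixed noise sequence. It also lets an adversary choose $y_t$ after seeing $x_1,\dots,x_t$. MMA assume that $\mathbb Ex_t=0$, that $y_t$ is independent of $x_t$, and that $\beta=O(\log(1+\delta))$. We drop the first two conditions and allow $\beta$ of order $\sqrt\delta$.

MMA call their noise nonstochastic, but a broad reading of their hypothesis would let $y_t$ depend on future samples. A second use of the same lemma covers that reading, with $c=6$.

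**Proposition 3.3** (Corruption with foresight). Assume only (1), with the $y_t$ depending arbitrarily on the whole data sequence. If $\beta\le\sqrt\delta/30$, the conclusion of Theorem 3.2 holds with $48$ in place of $24$.

## 4. Regret with Missing Entries

Suppose now that $\hat g_t$ is a symmetric matrix computed from $x_t$ and a random seed $\omega_t$, which determines the observed entries. The seeds are i.i.d. and independent of the data and of $u$. We write $\mathbb E_\omega$ for expectation over the seeds alone.

**Theorem 4.1** (Oja with unbiased estimates). Assume $\mathbb E_\omega\hat g_t=g_t$ and $\|\hat g_t\|_2\le L$, where $L\ge1$. If $0<\eta\le\delta/(9L^2\sqrt T)$, then with probability at least $1-\delta$ over the data and $u$,
$$\mathbb E_\omega R\le\frac1\eta\log\frac{100\sqrt d}{\delta^2}.$$

The inner expectation appears in MMA's statements, and it calls for an additional argument. A bad event of small constant probability could otherwise contribute $\Omega(T)$ to it. Lemma B.1 supplies the required tail bound.

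In MMA's Bernoulli model, each coordinate belongs to the observed set $\Omega$ independently with probability $q$. Let $\tilde x$ agree with $x$ on $\Omega$ and vanish elsewhere. Their estimator is zero if $\Omega$ is empty, and otherwise is
$$\hat g=\frac{\tilde x\tilde x^\top-|\Omega|(1-q)x_i^2e_ie_i^\top}{q^2},\qquad i\text{ uniform in }\Omega .$$
Their constant is $\alpha=\alpha_4+4\alpha_3+6\alpha_2$, where $\alpha_n=2^{n-1}\big(q^{-n}+\mu_n(1-q)^nq^{-2n}\big)$ and $\mu_n=\mathbb E|\Omega|^n$.

**Corollary 4.2** (Oja with missing entries). With $\eta=\frac{\log(1+\delta/9)}{(\alpha+4\lambda^2)\sqrt T}$, with probability at least $1-\delta$,
$$\mathbb E_\omega R\le\frac{(\alpha+4\lambda^2)\sqrt T}{\log(1+\delta/9)}\log\frac{100\sqrt d}{\delta^2}.$$

This gives MMA's Theorem 4.3, subject to one correction of sign. Their Theorems 4.3 and 5.3 contain the expression $\log(d+\log\frac1\delta)-\log\frac1\delta$, which is negative for small $\delta$. We read the minus as a plus, in agreement with their Theorem 3.2.

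## 5. Regret from Partial Observations

Let $\Omega$ be a uniformly random set of $r\ge2$ coordinates, and now put $\alpha=\frac{d(d-1)}{r(r-1)}$. MMA use the estimator $\alpha\tilde x\tilde x^\top-\frac{r(d-r)}{r-1}x_i^2e_ie_i^\top$, with $i$ uniform in $\Omega$. Since $i$ is then uniform on all $d$ coordinates, its mean is
$$xx^\top+\frac{(d-r)^2}{d(r-1)}\operatorname{diag}(xx^\top).$$
Thus, as printed, it is biased for $r<d$. We use instead
$$\hat g=\alpha\tilde x\tilde x^\top-(\alpha-d/r)\operatorname{diag}(\tilde x\tilde x^\top). \tag{2}$$

**Corollary 5.1** (Oja with partial observations). With the estimator (2) and $\eta=\frac{\log(1+\delta/9)}{(11\alpha^2+4\lambda^2)\sqrt T}$, with probability at least $1-\delta$,
$$\mathbb E_\omega R\le\frac{(11\alpha^2+4\lambda^2)\sqrt T}{\log(1+\delta/9)}\log\frac{100\sqrt d}{\delta^2}.$$

The step size and rate are those of MMA's Theorem 5.3, and an update still takes $O(d)$ time. We make no claim for the biased estimator.

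## 6. Discussion

The proof explains the budget $\sqrt T$. Sampling noise moves the rescaled top eigenvector by about $\eta\sqrt T$, and corruption moves it by about $\eta\sum_t\|\hat g_t-g_t\|_2$. Condition (1) makes both displacements of order $\beta$.

Like MMA's, our results for Oja's algorithm concern $k=1$ and use a step size that depends on $\delta$. We have not revisited their remaining MGD bounds.

## References

Allen-Zhu, Z. and Li, Y. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In *ICML*, 2017.

Balsubramani, A., Dasgupta, S., and Freund, Y. The fast convergence of incremental PCA. In *NIPS*, 2013.

Buzaglo, G., Garber, D., Hazan, E., and Shamir, O. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

Chou, C.-N. and Wang, M. B. ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. arXiv:1911.02363, 2019.

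Garber, D. On the regret minimization of nonconvex online gradient ascent for online PCA. In *COLT*, 2019.

Garber, D. From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559, 2023.

Gu, A., Kumar, S., Tian, K., and Yang, C. Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

Huang, D., Niles-Weed, J., Tropp, J. A., and Ward, R. Matrix concentration for products. arXiv:2003.05437, 2020.

Jain, P., Jin, C., Kakade, S. M., Netrapalli, P., and Sidford, A. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In *COLT*, 2016.

Marinov, T. V., Mianjy, P., and Arora, R. Streaming principal component analysis in noisy settings. In *ICML*, 2018.

Oja, E. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15(3):267–273, 1982.

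Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A. Proofs for Section 3

### A.1. The main theorem

We start with three standard facts. First, the normalizations telescope, so $\|B_Tw_1\|=\prod_t\|(I+\eta\hat g_t)w_t\|$. For a unit vector $w$ and a symmetric matrix $A$, Cauchy–Schwarz and $\sqrt{1+s}\le1+s/2$ give
$$1+\eta w^\top Aw\le\|(I+\eta A)w\|\le1+\eta w^\top Aw+\tfrac12\eta^2\|A\|_2^2. \tag{3}$$

Second, let $G$ be the component of $u$ along a top right singular vector of $B_T$. Since $u$ is independent of $B_T$, the variable $G$ is standard normal. Hence
$$\|B_Tw_1\|\ge\|B_Tv\|\,\frac{|G|}{\|u\|},\qquad \Pr(|G|\le s)\le s. \tag{4}$$

Third, let $S=\|\sum_t(g_t-C)\|_F$. The summands are independent and centered, with $\mathbb E\|g_t-C\|_F^2\le1$. Hence
$$\lambda_{\max}\Big(\sum_tg_t\Big)\le T\lambda+S,\qquad\mathbb ES^2\le T. \tag{5}$$

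The one lemma we need is the stopping argument behind Kolmogorov's inequality, with a contraction inserted. For an earlier use of stopping times with Oja's rule, see Chou & Wang (2019).

**Lemma A.1.** Let $M$ be a linear map of norm at most $1$ on a Euclidean space. Let
$$\Delta_0=0,\qquad\Delta_t=M\Delta_{t-1}+\xi_t+\rho_t,$$
where $\xi_t,\rho_t$ are adapted to a filtration $(\mathcal F_t)$ and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. Suppose that whenever $\|\Delta_{t-1}\|\le\frac12$,
$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2\quad\text{and}\quad\|\rho_t\|\le b_t,$$
where the $b_t\ge0$ may be random and $\sum_{t\le T}b_t\le\frac14$. Then $\Pr(\max_{t\le T}\|\Delta_t\|>\frac12)\le16\sigma^2T$.

*Proof.* Let $\tau$ be the first time that $\|\Delta_t\|>\frac12$. Set $m_0=0$, then $m_t=Mm_{t-1}+\xi_t$ for $t\le\tau$, and $m_t=m_{t-1}$ afterwards. The event $\{t\le\tau\}$ lies in $\mathcal F_{t-1}$, so the cross term has mean zero and $\mathbb E\|m_t\|^2\le\mathbb E\|m_{t-1}\|^2+\sigma^2$.

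If $\tau\le T$, then $\|\Delta_\tau-m_\tau\|=\|\sum_{t\le\tau}M^{\tau-t}\rho_t\|\le\frac14$, so $\|m_T\|>\frac14$. By Markov's inequality, this has probability at most $16\sigma^2T$. ∎

*Proof of Theorem 3.2.* Put $E_t=\hat g_t-g_t$. Since $\|E_t\|_2\le2\|y_t\|+\|y_t\|^2$, condition (1) gives $\eta\sum_t\|E_t\|_2\le2\beta$.

**The product grows.** Define
$$M=\frac{I+\eta C}{1+\eta\lambda},\qquad\theta=\frac\eta{1+\eta\lambda},\qquad z_t=\frac{B_tv}{(1+\eta\lambda)^t}.$$
Then $\|M\|_2=1$ and $Mv=v$, so
$$z_t-v=M(z_{t-1}-v)+\theta(g_t-C)z_{t-1}+\theta E_tz_{t-1}. \tag{6}$$
Let $\mathcal F_t$ be generated by $(x_s,y_s)_{s\le t}$. The middle term of (6) has conditional mean zero, and $\|z_{t-1}\|\le\frac32$ whenever $\|z_{t-1}-v\|\le\frac12$. Lemma A.1 therefore applies with $\sigma=\frac32\eta$ and $b_t=\frac32\eta\|E_t\|_2$, because $\sum_tb_t\le3\beta\le\frac14$. Except with probability $36\beta^2\le\delta/4$, we get $\|z_T-v\|\le\frac12$ and thus
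$$\|B_Tv\|\ge\tfrac12(1+\eta\lambda)^T. \tag{7}$$

**Growth forces reward.** Apply (3) with $A=g_t$, add $\eta\|E_t\|_2$ by the triangle inequality, and take logarithms. Summing over $t$ gives
$$\log\|B_Tw_1\|\le\eta\sum_tw_t^\top g_tw_t+\tfrac12\beta^2+2\beta. \tag{8}$$
By (4), (5) and Markov's inequality, each of the bounds
$$|G|\ge\delta/4,\qquad\|u\|^2\le4d/\delta,\qquad S^2\le4T/\delta$$
fails with probability at most $\delta/4$. So with probability at least $1-\delta$, all three hold together with (7). In that case $\eta S\le\frac16$, and (4) and (7) give
$$\log\|B_Tw_1\|\ge\eta\lambda T-\tfrac12\beta^2-\log\frac{16\sqrt d}{\delta^{3/2}},$$
where we used $\log(1+s)\ge s-s^2/2$ for $s\ge0$. Combining this with (5) and (8),
$$\eta R\le\log\frac{16\sqrt d}{\delta^{3/2}}+\beta^2+2\beta+\frac16\le\log\frac{24\sqrt d}{\delta^{3/2}}.\qquad∎$$

### A.2. Corruption with foresight

*Proof of Proposition 3.3.* We find an event, depending only on the clean data, on which the product grows under every admissible corruption. Keep the notation above, use the filtration of the $x_t$, and put $\zeta_t=\theta(g_t-C)$ and $N_t=M+\zeta_t$. Consider the Lyapunov recursion familiar from linear systems theory,
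$$Q_0=I,\qquad Q_t=N_tQ_{t-1}N_t+I-M^2.$$
It satisfies
$$Q_t-I=M(Q_{t-1}-I)M+(\zeta_tQ_{t-1}M+MQ_{t-1}\zeta_t)+\zeta_tQ_{t-1}\zeta_t .$$
We have $\mathbb E\|\zeta_t\|_F^2\le\eta^2$ and $\|\zeta_t\|_F^2\le2\eta^2$. So Lemma A.1 applies in Frobenius norm to the contraction $X\mapsto MXM$, with $\sigma=3\eta$ and $b_t=3\eta^2$. It also applies to (6) with $E_t=0$, whose solution is $z_t^\circ=N_t\cdots N_1v$. Except with probability $(144+36)\beta^2\le\delta/4$, we obtain
$$\tfrac12I\preceq Q_t\preceq\tfrac32I\quad\text{and}\quad\|z_t^\circ-v\|\le\tfrac12\qquad\text{for all }t\le T.$$

Work on this event, and let $\Phi_{t,s}=N_t\cdots N_{s+1}$. Since $I-M^2\succeq0$, we have $\Phi_{t,s}Q_s\Phi_{t,s}^\top\preceq Q_t$, so $\|\Phi_{t,s}\|_2\le\sqrt3$. Moreover,
$$z_t-z_t^\circ=\theta\sum_{s\le t}\Phi_{t,s}E_sz_{s-1}.$$
If $\|z_s\|\le\frac74$ for all $s<t$, the right side has norm at most $\sqrt3\cdot2\beta\cdot\frac74\le\frac14$, and so $\|z_t\|\le\frac74$. By induction $\|z_T-z_T^\circ\|\le\frac14$, which gives (7) with $\frac14$ in place of $\frac12$. The rest of the proof of Theorem 3.2 is unchanged. ∎

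### A.3. Matrix gradient descent

*Proof of Theorem 3.1.* The map $\Pi_F$ is nonexpansive and $\|\hat g_t\|_F\le2$, so
$$\|P^{(t+1)}-P\|_F^2\le\|P^{(t)}-P\|_F^2-2\eta\langle\hat g_t,P-P^{(t)}\rangle+4\eta^2.$$
Summing gives $\sum_t\langle\hat g_t,P-P^{(t)}\rangle\le\frac k{2\eta}+2\eta T=\frac52\sqrt{kT}$. Each $P-P^{(t)}$ has trace norm at most $2k$, so replacing $\hat g_t$ by $g_t$ costs at most $2kE$ in total. Finally, the expected reward in round $t$ is at least $\langle g_t,P^{(t)}\rangle$. ∎

## B. Proofs for Sections 4 and 5

Let $p_t$ be the iterates of Oja's algorithm on the same gradients, started at $p_1=v$. Put $W=\sum_t(\lambda-p_t^\top Cp_t)$. We bound the tail of $W$ with an exponential supermartingale, a tool that Balsubramani et al. (2013) applied to Oja's algorithm.

**Lemma B.1.** Under the assumptions of Theorem 4.1, for every $s>0$,
$$\Pr\Big(W>\frac1{2\eta}+2\eta L^2Ts\Big)\le e^{-s}.$$

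*Proof.* Replace $(\hat g_t,C,\eta)$ by $(\hat g_t/L,C/L,\eta L)$, so that $L=1$ and $\eta\sqrt T\le\frac18$. Let $\gamma=4\eta s$ and $D=\lambda I-C$. Truncate the eigenvalues of $D$ at $\gamma$ by setting
$$K=\min(D/\gamma,1),\qquad H=\max(D-\gamma,0).$$
Then $D=\gamma K+H$, $\ 0\preceq K\preceq I$ and $KH=H\succeq0$. Define
$$f_t=p_t^\top Kp_t,\qquad n_t=p_t^\top Hp_t,\qquad h_t=(K-f_tI)p_t .$$
We have $f_1=0$, $\ h_t\perp p_t$ and $\|h_t\|^2\le f_t-f_t^2\le\frac14$. Also,
$$h_t^\top Cp_t=-h_t^\top Dp_t=-\gamma\|h_t\|^2-(1-f_t)n_t. \tag{9}$$
The update gives
$$f_{t+1}-f_t=\frac{2\eta h_t^\top\hat g_tp_t+\eta^2p_t^\top\hat g_t(K-f_tI)\hat g_tp_t}{\|(I+\eta\hat g_t)p_t\|^2}\le2\eta h_t^\top\hat g_tp_t+4\eta^2. \tag{10}$$
Here the two terms of the numerator have absolute value at most $\eta$ and $\eta^2$. The denominator lies in $[(1-\eta)^2,(1+\eta)^2]$, so its reciprocal is within $\frac52\eta$ of $1$.

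Let $Y_t=h_t^\top(\hat g_t-C)p_t-\gamma\|h_t\|^2$. Hoeffding's lemma states that $\mathbb Ee^{a(X-\mathbb EX)}\le e^{a^2b^2/2}$ when $|X|\le b$. Applied conditionally on the past to $X=h_t^\top\hat g_tp_t$, it shows that $\exp(2\gamma\sum_{t\le m}Y_t)$ is a supermartingale starting at $1$. By Ville's maximal inequality, it stays below $e^s$ except with probability $e^{-s}$.

On that event, $\sum_{t\le m}Y_t\le1/(8\eta)$ for all $m\le T$. Summing (10) and using (9),
$$f_{m+1}+2\eta\sum_{t\le m}(1-f_t)n_t\le\tfrac14+4\eta^2T\le\tfrac12 .$$
Both terms on the left are nonnegative. Hence every $f_t\le\frac12$, and consequently $\eta\sum_tn_t\le\frac12$. Therefore $W=\sum_t(\gamma f_t+n_t)\le2\eta Ts+1/(2\eta)$. ∎

*Proof of Theorem 4.1.* Let $\Theta=\|u\|/(\sqrt d\,|G|)$. Use the upper bound in (3) along $w_t$ and the lower bound along $p_t$, with $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$. By (4),
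$$\sum_tp_t^\top\hat g_tp_t-\sum_tw_t^\top\hat g_tw_t\le\tfrac32\eta L^2T+\frac{\log(\sqrt d\,\Theta)}\eta .$$
Given the data and $u$, both $p_t$ and $w_t$ depend only on earlier seeds. Under $\mathbb E_\omega$ we may therefore replace $\hat g_t$ by $g_t$ on the left.

Write $\sum_tp_t^\top g_tp_t=T\lambda-W+Z$, where $Z=\sum_tp_t^\top(g_t-C)p_t$. The summands of $Z$ are martingale differences and $p_t^\top g_tp_t\in[0,1]$, so $\mathbb EZ^2\le T/4$. With (5), this gives
$$\mathbb E_\omega R\le\frac1{2\eta}+\mathbb E_\omega V+\frac{\mathbb E_\omega\log(\sqrt d\,\Theta)}\eta, \tag{11}$$
where
$$V=S+|Z|+\Big(W-\frac1{2\eta}\Big)_++\tfrac32\eta L^2T.$$

Integrating Lemma B.1 yields $\mathbb EV\le\frac32\sqrt T+\frac72\eta L^2T\le2\sqrt T$. By Markov's inequality, $\mathbb E_\omega V\le4\sqrt T/\delta\le1/(2\eta)$ except with probability $\delta/2$.

Next, (4) gives $\mathbb E|G|^{-2/3}\le3$. By Hölder's inequality,
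$$\mathbb E\sqrt\Theta\le\big(\mathbb E\|u\|^2/d\big)^{1/4}\big(\mathbb E|G|^{-2/3}\big)^{3/4}\le3 .$$
Jensen's and Markov's inequalities then give $\mathbb E_\omega\log\Theta\le2\log\mathbb E_\omega\sqrt\Theta\le2\log(6/\delta)$ except with probability $\delta/2$. Substituting both bounds into (11), we get $\eta\,\mathbb E_\omega R\le\log(36e\sqrt d/\delta^2)$, and $36e<100$. ∎

*Proof of Corollary 4.2.* The off-diagonal entries of $\hat g$ have means $x_ix_j$. The diagonal entries have means $x_i^2/q-(1-q)x_i^2/q=x_i^2$.

A difference of two positive semidefinite matrices has norm at most the larger of their norms. So we may take $L=\max\{1,d(1-q)\}/q^2$. Since $\mu_4\ge(dq)^4$,
$$\alpha\ge\alpha_4\ge\frac{8\big(1+d^4(1-q)^4\big)}{q^4}\ge L^2.$$
Hence $\eta\le\delta/(9L^2\sqrt T)$, and Theorem 4.1 applies. ∎

*Proof of Corollary 5.1.* A given coordinate is observed with probability $r/d$, and a given pair with probability $1/\alpha$. Hence (2) is unbiased. It is a difference of two positive semidefinite matrices of norm at most $\alpha$, so Theorem 4.1 applies with $L=\alpha$. ∎
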